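# The Effective Width of Mamba for Long-Range Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba reads all channels of a layer through one input-dependent vector. Yu and Erichson argued that this sharing lowers the "effective width" of the model, and proved a separation for a single layer with frozen sampling intervals. We determine what sharing costs at every depth, for the task of storing $N$ numbers and returning $m$ of them at a query token. For Mamba-2 and related models with $Q$ layers, $h$ blocks per layer and $r$ read-outs per channel, the effective width is $W=Qhr^2$. Unless the model has $\Omega(N)$ read-outs, exact recall requires a state of size $\Omega(mN/W)$, although $N$ numbers suffice to hold the context. This holds for all weights and all smooth token-wise networks, and extends to approximate recall with bounded sensitivity. For $m\ge W$, it is tight up to a constant when $r=1$ and up to $r^{o(1)}$ in general. We also show that S6 models with fixed depth and polynomially bounded weights need $\Theta(\sqrt{mN})$ channels once $m$ exceeds a multiple of $\log N$, whereas one block-biased layer needs only $3m$.

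## 1 Introduction

Mamba [2] and its successors [3, 4] replace the growing cache of a Transformer by a state of fixed size. The state of a layer is a matrix with one row per channel, and a token accesses it through a vector that is shared by many channels. Yu and Erichson [1] identified such sharing as a weakness on long-range tasks. They showed that one S6 layer with frozen sampling intervals is not a universal approximator, and that their block-biased unit $\mathrm{B_2S_6}$ is.

That result leaves open whether depth, active gates or a larger state remove the weakness. The standard lower bounds for recall [7, 8, 9] do not settle this. They count the information in the state, so they apply equally to shared and unshared models. We ask:

> *How much does a deep Mamba lose by sharing its read-out across channels?*

We answer this question for parallel recall, in which one token requests $m$ values from distant parts of the context. One attention layer with $m$ heads is built for this operation. The answer has three parts.

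- **State Size.** A shared read-out forces the model to use its memory inefficiently. With $Q$ layers and $h$ blocks per layer, the state must be larger than the context by a factor of order $m/(Qh)$, and no encoding avoids this (see Theorems 1 and 2).
- **Read-out Rank.** Reading the same state through $r$ vectors is worth $r^{2-o(1)}$ blocks, and never more than $O(r^2)$ (see Theorems 1 and 3).
- **Channel Count.** For the S6 unit, a larger state does not suffice. The number of channels must grow like the square root of the context length. For $\mathrm{B_2S_6}$, it need not grow at all (see Theorems 4 and 5).

**Contributions.**

1. We prove a memory lower bound for deep state space models that exceeds the information-theoretic bound by an unbounded factor. It also covers linear attention and delta-rule models.
2. We give matching constructions. For $r=1$, they determine the optimal recall score up to a universal constant for all model and task sizes.
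3. We prove an exponential separation in width between deep S6 models and one $\mathrm{B_2S_6}$ layer. It allows input-dependent sampling intervals and complex eigenvalues, and it holds for binary values.

Appendix A discusses related works, and Appendices B and C contain the proofs.

## 2 The recurrent units and the recall task

As in [1], subscripts denote positions, superscripts in parentheses denote channels, and left superscripts denote blocks. Norms are Euclidean or spectral, and logarithms are natural.

A model has $Q$ layers. Each layer has $d=hp$ channels, split into $h$ blocks of size $p$, and receives vectors $\mathbf u_k$ of any dimension. Channel $i$ in block $j$ has a state of dimension $n$, initially zero, and computes

$$
\mathbf x_k^{(i)}=\overline{\mathbf A}_k^{(i)}\mathbf x_{k-1}^{(i)}+\boldsymbol\beta_k^{(i)},\qquad
\mathbf y_k^{(i)}=\operatorname{Re}\big({}^j\mathbf C_k\,\mathbf x_k^{(i)}\big)\in\mathbb R^r. \tag{1}
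$$

The transition $\overline{\mathbf A}_k^{(i)}$, the write $\boldsymbol\beta_k^{(i)}$ and the $r\times n$ matrix ${}^j\mathbf C_k$ are $C^1$ functions of $\mathbf u_k$. The layer outputs an arbitrary $C^1$ function of $(\mathbf u_k,\mathbf y_k)$. This allows residual streams, normalization, output gates and smooth MLPs of any size. The case $r>1$ is a multi-input, multi-output (MIMO) read-out, as in [4]. We consider two families.

**Tied models.** All quantities are real, and $\overline{\mathbf A}_k^{(i)}=a_k^{(i)}\,{}^j\mathbf T_k$. The scalar $a_k^{(i)}$ and the matrix ${}^j\mathbf T_k$ are arbitrary $C^1$ functions of $\mathbf u_k$. In the *Mamba-2 recurrence* [3], the blocks are the groups that share $\mathbf B$ and $\mathbf C$, we have ${}^j\mathbf T_k=\mathbf I$, and every write in block $j$ is a multiple of one vector ${}^j\mathbf B_k$. Linear attention [5] and Gated DeltaNet [6] are tied models whose blocks are their heads.

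**Diagonal models.** For a gate vector $\mathbf s_k\in\mathbb R^g$ that is a $C^1$ function of $\mathbf u_k$,

$$
\overline{\mathbf A}_k^{(i)}=\exp\big(\Delta_k^{(i)}\mathbf A^{(i)}\big),\qquad
\Delta_k^{(i)}=\operatorname{softplus}\big(\langle\mathbf w^{(i)},\mathbf s_k\rangle+b^{(i)}\big).
$$

Here $\mathbf A^{(i)}$ is a complex diagonal matrix whose entries have nonpositive real parts. Each ${}^j\mathbf C_k$ lies in a fixed real subspace of dimension $f$, and we take $f,g\ge1$. The S6 unit, as defined in [1], has $h=r=g=1$ and $f\le d$. The $\mathrm{B_2S_6}$ unit has $r=1$, $g=h$ and $f\le p$.

We define the *number of read-outs*, the *state size* and the *effective width* by

$$
D=Qrd,\qquad S=Qdn,\qquad W=Qhr^2,
$$

with $S$ doubled for complex states. When $r=1$, $D$ is the total number of channels.

**The task.** The context has $L=m\ell$ tokens, divided into $m$ consecutive segments of length $\ell$. Token $k$ carries its position and a value $\mathbf v_k\in[-1,1]^\nu$. The values form a vector $\mathbf v\in[-1,1]^N$, where $N=L\nu$. Token $L+1$ is a query $\mathbf q=(q_1,\dots,q_m)$, with $q_t$ a position in segment $t$. For a flattened image, a query selects one pixel in each row. The embedding of a token is any function of it that is $C^1$ in the value.

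Let $G_{t,a}(\mathbf v,\mathbf q)$, for $t\le m$ and $a\le\nu$, be the outputs at the query. The model is *exact* if $G_{t,a}=v_{q_t,a}$ always holds. In the spirit of the relative gradients of [1], we define the *recall score*

$$
\rho(\mathbf v)=\mathbb E_{\mathbf q,t,a}\;\frac{|\partial G_{t,a}/\partial v_{q_t,a}|^2}{\max\{1,\|\nabla_{\mathbf v}G_{t,a}\|^2\}}\in[0,1].
$$

All variables in expectations are independent and uniform. An exact model has $\rho=1$. The *relative error* $\epsilon$ and the *sensitivity* $\Lambda$ are given by

$$
\epsilon^2=3\,\mathbb E\,(G_{t,a}-v_{q_t,a})^2,\qquad
\Lambda^2=\mathbb E\max\{1,\|\nabla_{\mathbf v}G_{t,a}\|^2\}.
$$

The zero model has $\epsilon=1$, and an exact model has $\Lambda=1$.

**The query step.** Let $\mathbf x(\mathbf v)\in\mathbb R^S$ list all states after the context, and let $\mathbf u^0$ be the embedding of $\mathbf q$. The output is $G=\mathbf u^Q$, where for $1\le\lambda\le Q$,

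$$
(\mathbf c^\lambda,\mathbf s^\lambda)=\Theta_\lambda(\mathbf u^{\lambda-1}),\qquad
\mathbf z^\lambda=\mathbf R_\lambda(\mathbf c^\lambda,\mathbf s^\lambda)\,\mathbf x(\mathbf v),\qquad
\mathbf u^\lambda=\Phi_\lambda(\mathbf u^{\lambda-1},\mathbf z^\lambda). \tag{2}
$$

In a tied model, $\mathbf c^\lambda$ lists the entries of the products ${}^j\mathbf C\,{}^j\mathbf T$, the vector $\mathbf z^\lambda$ lists ${}^j\mathbf C\,{}^j\mathbf T\mathbf x_L^{(i)}$, and $\mathbf s^\lambda$ is absent. In a diagonal model, $\mathbf c^\lambda$ lists orthonormal coordinates of the matrices ${}^j\mathbf C$, and $\mathbf z^\lambda$ lists $\operatorname{Re}({}^j\mathbf C\,\overline{\mathbf A}^{(i)}\mathbf x_L^{(i)})$. The remaining terms of (1) depend only on $\mathbf u^{\lambda-1}$ and are absorbed into $\Phi_\lambda$.

Our lower bounds use only (2), so they do not depend on how the state was written. They also allow short convolutions, provided the size of the convolution buffers is added to $D$ and $S$.

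## 3 Sharing a read-out multiplies the memory Mamba needs

Suppose that a single block must answer all $m$ requests. It can give every segment its own channels. Those channels still receive the same read vector, so the request for one segment disturbs the others. The simplest remedy gives every segment its own state coordinates as well. The state is then block diagonal, and only a fraction $1/m$ of it is used.

One might hope that coding, nonlinear processing or adaptive reads across layers would recover the wasted space. Our first result shows that they save at most a constant factor over dividing the requests evenly among the layers and blocks.

**Theorem 1.** The recall of a tied model is limited by the product of its state size and its effective width. More precisely, let

$$
\rho_*=\min\left\{1,\ \frac SN,\ \frac D{m\nu},\ \frac DN+\sqrt{\frac{WS}{mN}}\right\}.
$$

The following statements hold for every tied model.

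1. For every $\mathbf v\in[-1,1]^N$, we have $\rho(\mathbf v)\le\frac52\rho_*$.
2. If the model is exact and $D\le N/5$, then
$$S\ge\frac{mN}{25\,W}.$$
3. We have $\epsilon\ge1-\frac52\Lambda\sqrt{\rho_*}$. In particular, if $\epsilon\le1/2$ and $D\le N/(50\Lambda^2)$, then $S\ge mN/(2500\,\Lambda^4W)$.

A restriction on $D$ is necessary, since a model with $N$ channels can expose its whole context at every step.

The idea of the proof is easiest to see for one exact block with $r=\nu=1$. Each query determines an exterior product of $m$ coordinate vectors of $\mathbb R^N$, and these $\ell^m$ products are linearly independent. Because all channels use the same read vector, the products lie in a space of dimension at most $\binom dm\binom{n+m-1}m$. Comparing the two numbers gives $d(n+m)\ge mN/e^2$. Lemma 2 is a version of this count that tolerates partial recall.

Every term of $\rho_*$ is needed.

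**Theorem 2.** Theorem 1 is sharp when $r=1$. More precisely, the following are achieved with the Mamba-2 recurrence.

1. For all $Q,h,p,n,m,\ell,\nu$, there is a model with constant score $\rho\ge\rho_*/32$, sensitivity $\Lambda=1$ and error $\epsilon^2=1-\rho$.
2. If $W$ divides $m$, there is an exact model with $D=m\nu$ and $S=mN/W$.

When the terms involving $D$ are inactive, the optimal score grows linearly with $S$ until about $W$ of the $m$ requests are answered. After that, it grows only like $\sqrt S$. The second regime is absent when $m\le W$. Benchmarks with one key per query token therefore do not probe it. This is consistent with the finding that head layout matters less than state size on such benchmarks [10].

The theorems also compare architectures directly. Take $m=Qh$, $\nu=p$ and $\ell=n$. A model with $h$ blocks is then exact with $S=N$. A model of the same depth with one block and $r=1$ can reproduce its outputs only with more than $n/5$ times as many channels or at least $h/25$ times as much state.

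## 4 The read-out rank counts quadratically

A block with $r$ read-outs can imitate $r$ blocks by assigning each read vector to a separate set of channels. This suggests that the factor $r^2$ in $W$ could be improved to $r$. In fact, the exponent two is correct.

Let $\alpha(r)$ be the largest size of a subset of $\{1,\dots,r\}$ without a nontrivial three-term arithmetic progression, and put $\phi(r)=r/\alpha(r)$. Behrend [14] proved that $\phi(r)\le\exp(C\sqrt{\log r})$ for a universal constant $C$. Hence $\phi(r)=r^{o(1)}$.

**Theorem 3.** A rank-$r$ read-out is worth $r^{2-o(1)}$ blocks. That is, for all $Q,h,r,\ell,\nu$ and all $m\ge W$, there is an exact model with the Mamba-2 recurrence such that

$$
D\le4\,\phi(r)\,m\nu,\qquad S\le24\,\phi(r)^2\,\frac{mN}{W}.
$$

For $\ell\ge20\phi(r)$, this model has $D\le N/5$, so Theorem 1 matches its state size up to $O(\phi(r)^2)$. In particular, one layer with one block and rank $\lfloor\sqrt m\rfloor$ answers $m$ requests with state $m^{o(1)}N$. With rank at most $m^{1/2-\delta}$ and $D\le N/5$, it needs state $m^{2\delta}N/25$.

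The construction lets different read vectors share the empty parts of the state. The gain is asymptotic in $r$, and it uses all $r$ read-outs of each channel.

Repeated tokens have the same effect as rank. Suppose that the query is shown on $\tau$ consecutive steps and that the answers may be spread over them. The computation then has the form (2), with $\tau Q$ stages that read the same states. The proof of Theorem 1 applies with $\tau D$ and $\tau^2W$ in place of $D$ and $W$, and the construction for rank $\tau r$ can perform $r$ of its reads at each step.

## 5 A deep S6 model must be wide

In a diagonal model, the query can also address the state through $\Delta$, which rescales and rotates each channel differently. To control the information carried by these gates, we use a bound on magnitudes.

Call a diagonal model *$\kappa$-bounded* if $\kappa\ge\max\{2,N,D,f,g\}$ and the following hold:

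- the parameters $\mathbf A^{(i)}$ and $\mathbf w^{(i)}$, and all values of $\Theta_\lambda$, have norm at most $\kappa$;
- the maps $\Theta_\lambda$ and $\Phi_\lambda$ are $\kappa$-Lipschitz;
- the state $\mathbf x(\mathbf v)$ and its Jacobian have norm at most $\kappa$ on $[-1,1]^N$.

Only $\log\kappa$ enters the result. If dimensions, weights, activations and the derivatives of the token-wise maps are polynomially bounded in $N$, one can take $\kappa=N^{O(Q)}$, after cutting off the maps outside a ball that contains the activations.

**Theorem 4.** A few selective gates cannot compensate for a shared read-out. More precisely, there is a universal constant $C$ such that every $\kappa$-bounded diagonal model satisfies the following.

1. For every $\mathbf v\in[-1,1]^N$,
$$
\rho(\mathbf v)\le\frac52\left(\frac DN+\sqrt{\frac{D\,Qhf}{mN}}\right)+\frac{CgQ^2\log\kappa}{m}.
$$
2. If $\mathbf v$ is uniform on $\{-1,1\}^N$ and $\operatorname{clip}$ is the projection onto $[-1,1]$, then
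$$
\mathbb E\big[v_{q_t,a}\operatorname{clip}(G_{t,a})\big]\le C\sqrt{\left(\frac{Df}N+\frac{gQ}m\right)Q\log\kappa}.
$$

Since $DQhf\le WS$, the first statement extends the square-root law to diagonal models with few gates.

For S6, we have $g=h=1$ and $Qf\le D$, so the state dimension $n$ plays no role. Suppose that $m$ is at least a sufficiently large constant times $Q^2\log\kappa$. Exact recall then requires

$$D\ge\sqrt{mN}/10,$$

and correlation $1/2$ on binary values requires $D=\Omega(\sqrt{N/\log\kappa})$. The binary bound is weaker in $m$, but it allows any sensitivity compatible with $\kappa$. For implementations that compute $\Delta$ from a projection of rank $g>1$, the threshold on $m$ grows by the factor $g$.

## 6 $\mathrm{B_2S_6}$: optimal width and state in one layer

Every exact model has $D\ge m\nu$ and $S\ge N$ (see Appendix B.1). The block-biased unit attains both bounds up to constants.

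**Theorem 5.** The S6 bound is sharp, and $\mathrm{B_2S_6}$ avoids it. More precisely, the following exact one-layer models exist, with weights and activations polynomially bounded in $N$.

1. If $\nu\le\ell$, there is an S6 model with $D\le4\sqrt{mN}$.
2. There is a complex $\mathrm{B_2S_6}$ model with $h=m$, $p=\nu+2$ and $n=\ell$. It has $D\le3m\nu$ and $S\le6N$.

The second construction uses the three modifications tested in the ablation study of [1]. The bias writes the values, the complex eigenvalues record their positions, and the gate of each block rotates the requested value into view. It also shows that the term involving $g$ cannot be dropped from Theorem 4.

To compare the units, let $\nu=1$, fix a depth $Q$ and a polynomial bound $\kappa$, and let $m$ be a sufficiently large multiple of $\log L$. One $\mathrm{B_2S_6}$ layer is exact with $O(\log L)$ channels. A $\kappa$-bounded S6 model of depth $Q$ needs $\Omega(\sqrt{L/\log L})$ channels even to reach correlation $1/2$ on bits.

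## 7 Conclusion

For parallel recall, the effective width of a tied model is $Qhr^2$. Once a token requests more values than this, the state must exceed the size of the context in proportion. The weakness identified in [1] therefore persists in deep models with active selection, and blocks remove it.

Two gaps remain. The full factor $m/W$ is proved for exact recall and for approximate recall with bounded sensitivity. We do not know whether it holds, up to logarithms, for discrete values and polynomially large sensitivity. A factor $r^{o(1)}$ also separates Theorems 1 and 3. Our results concern expressiveness, and whether training finds these constructions is a separate question.

## A Related works

**Memory Lower Bounds.** Counting and communication arguments bound the state needed for recall and copying [7, 8, 9]. Limitations of multi-layer models at finite precision are studied in [13]. A bound that applies to every recurrent model cannot exceed $N$ stored numbers on our task, because a model with an unrestricted read-out can simply store the context.

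**Heads and Read-out Rank.** The notion of effective width that motivates this paper is from [1]. Patterns of sharing across heads are compared in [3], and MIMO read-outs are used in [4]. The effect of heads on recall with one key per query is studied in [9, 10, 11], and [12] bounds the rank of the local map from one token to another. To our knowledge, a tradeoff between state size and the number of simultaneous requests has not been proved before.

**Batch Codes and Exterior Algebra.** Batch codes [18] serve several requests by sending different queries to different servers. In a Mamba block, all channels receive the same linear query. Li and Wootters [19] bound the redundancy of batch codes by counting dimensions in tensor powers. Counting dimensions in exterior powers is a classical method [20], and the description of principal minors of a projection used in Lemma 2 is standard for determinantal measures [21]. Lemma 3 is a variant of known bounds for random access codes [22].

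**Constructions.** The graph in Theorem 3 is due to Ruzsa and Szemerédi [15]. Induced matchings were used to avoid interference on shared communication channels in [16, 17]. Representing a delay with roots of unity, as in Theorem 5, is standard for diagonal recurrences [24].

## B Proofs of the lower bounds

Write $\mathbf c=(\mathbf c^1,\dots,\mathbf c^Q)$ and $\mathbf s=(\mathbf s^1,\dots,\mathbf s^Q)$, and stack the matrices $\mathbf R_\lambda$ into $\mathbf R$. For a fixed $\mathbf v$, define

$$
\mathbf Z(\mathbf c,\mathbf s)=\mathbf R(\mathbf c,\mathbf s)\,\frac{\partial\mathbf x}{\partial\mathbf v}\in\mathbb R^{D\times N}.
$$

This family of matrices does not depend on the query. For fixed $\mathbf s$, its rows fall into $Qh$ groups of $rp$ rows. The rows of each group are linear in that block's part of $\mathbf c$, which has dimension $rn$ in a tied model and $f$ in a diagonal model. A convolution buffer can be read in an extra initial stage of (2), and so contributes one group of constant rows.

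### B.1 Proof of Theorem 1

We first show that depth and adaptive reads do not take the gradients outside the row space of $\mathbf Z$.

**Lemma 1.** Fix $\mathbf v$ and $\mathbf q$, and let $(\mathbf c,\mathbf s)$ be computed by (2). Then $\partial G/\partial\mathbf v=\mathbf M\,\mathbf Z(\mathbf c,\mathbf s)$ for some matrix $\mathbf M$. In a $\kappa$-bounded diagonal model, we can take $\|\mathbf M\|\le\kappa^{O(Q)}$.

*Proof.* Let $\mathbf J_\lambda=\partial\mathbf u^\lambda/\partial\mathbf v$, so that $\mathbf J_0=0$. Let $\mathbf H_\lambda$ be the derivative of $\mathbf u\mapsto\mathbf R_\lambda(\Theta_\lambda(\mathbf u))\mathbf x$ with $\mathbf x$ held fixed. The chain rule gives

$$
\mathbf J_\lambda=\big(\partial_{\mathbf u}\Phi_\lambda+\partial_{\mathbf z}\Phi_\lambda\,\mathbf H_\lambda\big)\mathbf J_{\lambda-1}
+\partial_{\mathbf z}\Phi_\lambda\;\mathbf R_\lambda(\mathbf c^\lambda,\mathbf s^\lambda)\frac{\partial\mathbf x}{\partial\mathbf v}.
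$$

The factorization follows by induction on $\lambda$.

In a $\kappa$-bounded model, $\overline{\mathbf A}^{(i)}$ has norm at most one and is $\kappa^2$-Lipschitz in the gate vector. The matrix $\mathbf R_\lambda$ acts separately on each channel. Hence, on $\|\mathbf c^\lambda\|\le\kappa$, it has norm at most $\kappa$, is $1$-Lipschitz in $\mathbf c^\lambda$ and is $\kappa^3$-Lipschitz in $\mathbf s^\lambda$. Every coefficient in the recursion therefore has norm $\kappa^{O(1)}$. ∎

The next lemma is the main step. It bounds how well such a row space can align with a random set of coordinates, even if $\mathbf c$ is chosen after seeing the set.

**Lemma 2.** Let $\mathcal S$ be a finite set. For each $\mathbf s\in\mathcal S$, let $\mathbf Z(\mathbf c,\mathbf s)$ be a $D\times N$ matrix whose rows are split into groups. Suppose that group $j$ has $d_j$ rows, each an affine function of $\mathbf c_j\in\mathbb R^{f_j}$. Let $\mathbf P(\mathbf c,\mathbf s)$ be the orthogonal projection onto the row space. If a random set $I\subseteq\{1,\dots,N\}$ satisfies $\Pr(J\subseteq I)\le\theta^{|J|}$ for all $J$, then

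$$
\mathbb E\,\sup_{\mathbf c,\mathbf s}\sum_{i\in I}\mathbf P(\mathbf c,\mathbf s)_{ii}
\le\frac52\Big(\theta D+\sum_j\sqrt{\theta d_jf_j}\Big)+\log|\mathcal S|.
$$

*Proof.* We proceed in three steps.

**A dimension count.** Let $U(\mathbf c,\mathbf s)$ be the row space. For $t\ge0$, let $E_{\mathbf s,t}\subseteq\bigwedge^t\mathbb R^N$ be the span of the spaces $\bigwedge^tU(\mathbf c,\mathbf s)$ over all $\mathbf c$.

Each of these spaces is spanned by exterior products of $t$ distinct rows. Fix a choice of $t_j$ rows from each group $j$. Their product is a vector-valued polynomial in $\mathbf c$, of degree at most $t_j$ in $\mathbf c_j$. All its values lie in the span of its coefficients, of which there are at most $\prod_j\binom{f_j+t_j}{t_j}$. Thus, for $z\ge0$,

$$
\sum_tz^t\dim E_{\mathbf s,t}\le\prod_j\sum_t\binom{d_j}t\binom{f_j+t}tz^t.
$$

Using $\binom{f+t}t=\sum_k\binom fk\binom tk$, we bound one factor by

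$$
\sum_t\binom dt\binom{f+t}tz^t
=\sum_k\binom fk\binom dkz^k(1+z)^{d-k}
\le e^{dz}\sum_k\frac{(dfz)^k}{(k!)^2}
\le e^{dz+2\sqrt{dfz}}.
$$

Consequently,

$$
\sum_tz^t\dim E_{\mathbf s,t}\le\exp\Big(zD+2\sum_j\sqrt{zd_jf_j}\Big). \tag{3}
$$

**Principal minors.** For $|J|=t$, let $\mathbf e_J$ be the exterior product of the coordinate vectors indexed by $J$, in increasing order. These vectors form an orthonormal basis of $\bigwedge^t\mathbb R^N$. Let $\pi_{\mathbf s,J}$ be the squared norm of the projection of $\mathbf e_J$ onto $E_{\mathbf s,t}$.

Write $\mathbf P=\mathbf P(\mathbf c,\mathbf s)$, and let $\mathbf P_J$ be its principal submatrix on $J$. The operator $\bigwedge^t\mathbf P$ is the orthogonal projection onto $\bigwedge^tU(\mathbf c,\mathbf s)$, which is a subspace of $E_{\mathbf s,t}$. Therefore, for every $\mathbf c$,

$$
\det\mathbf P_J=\Big\langle\big(\textstyle\bigwedge^t\mathbf P\big)\mathbf e_J,\mathbf e_J\Big\rangle\le\pi_{\mathbf s,J},
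\qquad\sum_{|J|=t}\pi_{\mathbf s,J}=\dim E_{\mathbf s,t}. \tag{4}
$$

**An exponential moment.** The eigenvalues of $\mathbf P_I$ lie in $[0,1]$, where $5^x\le1+4x$. By (4),

$$
5^{\operatorname{tr}\mathbf P_I}\le\det(\mathbf I+4\mathbf P_I)=\sum_{J\subseteq I}4^{|J|}\det\mathbf P_J
\le\sum_{\mathbf s'\in\mathcal S}\sum_{J\subseteq I}4^{|J|}\pi_{\mathbf s',J}.
$$

The right side does not depend on $(\mathbf c,\mathbf s)$. By (4) and by (3) with $z=4\theta$, its expectation is at most

$$|\mathcal S|\exp\Big(4\theta D+4\sum_j\sqrt{\theta d_jf_j}\Big).$$

The lemma follows from Jensen's inequality, since $\log5>8/5$. ∎

*Proof of Theorem 1.*

**Proof of Part 1.** Fix $\mathbf v$. If $\nabla_{\mathbf v}G_{t,a}$ lies in the range of an orthogonal projection $\mathbf P$, the Cauchy–Schwarz inequality gives

$$
\frac{|\partial G_{t,a}/\partial v_i|^2}{\max\{1,\|\nabla_{\mathbf v}G_{t,a}\|^2\}}\le\|\mathbf P\mathbf e_i\|^2=\mathbf P_{ii}. \tag{5}
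$$

First, let $\mathbf P$ project onto the row space of $\partial\mathbf x/\partial\mathbf v$. Its trace is at most $S$, and $i=(q_t,a)$ is uniform on all $N$ coordinates. Hence $\rho(\mathbf v)\le S/N$.

Next, for each query, let $\mathbf P$ project onto the row space of the matrix $\mathbf Z$ in Lemma 1. Its trace is at most $D$, and the $m\nu$ requested coordinates are distinct. Hence $\rho(\mathbf v)\le D/(m\nu)$. These two bounds also hold for diagonal models.

Finally, choose $a_1,\dots,a_m$ independently and uniformly, and put

$$I=\{(q_t,a_t):1\le t\le m\}. \tag{6}$$

The probability that $J\subseteq I$ is either zero or $(\ell\nu)^{-|J|}$. So Lemma 2 applies with $\theta=m/N$ and $|\mathcal S|=1$. Together with (5), it gives

$$
\rho(\mathbf v)\le\frac1m\,\mathbb E\sup_{\mathbf c}\sum_{i\in I}\mathbf P(\mathbf c)_{ii}
\le\frac52\left(\frac DN+Qh\sqrt{\frac{rp\cdot rn}{mN}}\right)
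=\frac52\left(\frac DN+\sqrt{\frac{WS}{mN}}\right).
$$

**Proof of Part 2.** An exact model has $\rho=1$. Part 1 gives $\sqrt{WS/(mN)}\ge2/5-D/N\ge1/5$.

**Proof of Part 3.** If $v$ is uniform on $[-1,1]$ and $F$ is $C^1$, integration by parts gives $\mathbb E[vF(v)]=\frac12\mathbb E[(1-v^2)F'(v)]$. Applying this in the coordinate $(q_t,a)$, and then using Cauchy–Schwarz, we obtain

$$
\mathbb E[v_{q_t,a}G_{t,a}]\le\tfrac12\,\mathbb E\,|\partial G_{t,a}/\partial v_{q_t,a}|\le\tfrac12\Lambda\sqrt{\mathbb E\rho}.
$$

Also, $\frac13-\mathbb E[v_{q_t,a}G_{t,a}]=\mathbb E[v_{q_t,a}(v_{q_t,a}-G_{t,a})]\le\epsilon/3$. Hence

$$\epsilon\ge1-\tfrac32\Lambda\sqrt{\mathbb E\rho}\ge1-\tfrac52\Lambda\sqrt{\rho_*}.$$

If $\epsilon\le1/2$, then $\rho_*\ge1/(25\Lambda^2)$. The assumption on $D$ now gives $\sqrt{WS/(mN)}\ge1/(50\Lambda^2)$. ∎

### B.2 Proof of Theorem 4

For binary values, we need to bound what a short description of $\mathbf v$ reveals about random coordinates.

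**Lemma 3.** Let $\mathbf v$ be uniform on $\{-1,1\}^N$, and let $I$ be given by (6), independently of $\mathbf v$. Suppose that $Y(\mathbf v)$ takes at most $e^B$ values. For any functions $\varphi_i$ with values in $[-1,1]$, the variable $X=\sum_{i\in I}v_i\varphi_i(Y(\mathbf v),I)$ satisfies

$$\mathbb E\,e^{\gamma X}\le\exp(mB/N+2\gamma^2m),\qquad0\le\gamma\le1.$$

*Proof.* Let $T=N/m$. Take $T$ independent copies $I_1,\dots,I_T$ of $I$, and let $k_i$ count the copies that contain $i$. By Jensen's inequality and a sum over the possible values $y$ of $Y$,

$$
(\mathbb Ee^{\gamma X})^T\le\mathbb E_{\mathbf v}(\mathbb E_Ie^{\gamma X})^T
\le\sum_y\mathbb E\exp\Big(\gamma\sum_{b=1}^T\sum_{i\in I_b}v_i\varphi_i(y,I_b)\Big)
\le e^B\,\mathbb E\prod_{i=1}^N\cosh(\gamma k_i).
$$

When balls are thrown independently into bins, the bin counts satisfy $\mathbb E\prod_iF_i(k_i)\le\prod_i\mathbb EF_i(k_i)$ for all nonnegative nondecreasing $F_i$ [23]. Each $k_i$ is binomial with mean one, so $\mathbb Ee^{\pm\gamma k_i}\le\exp(e^{\pm\gamma}-1)$. Therefore

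$$\mathbb E\cosh(\gamma k_i)\le e^{\cosh\gamma-1}\cosh(\sinh\gamma)\le e^{2\gamma^2}.$$

We conclude that $(\mathbb Ee^{\gamma X})^T\le\exp(B+2\gamma^2N)$. ∎

*Proof of Theorem 4.* Let $\eta=\kappa^{-C_0Q}$, where $C_0$ is a sufficiently large universal constant. Let $\mathcal S$ be a grid of spacing $\eta$ in $[-\kappa,\kappa]^{gQ}$, so that $\log|\mathcal S|=O(gQ^2\log\kappa)$. Write $\hat{\mathbf s}$ for a grid point nearest to the gates $\mathbf s$ computed by (2).

**Proof of Part 1.** Lemma 1 and the Lipschitz bounds in its proof give

$$\big\|\partial G/\partial\mathbf v-\mathbf M\mathbf Z(\mathbf c,\hat{\mathbf s})\big\|\le\kappa^{O(Q)}\eta\le1/m.$$

Every gradient $\nabla_{\mathbf v}G_{t,a}$ is thus within $1/m$ of the range of $\mathbf P=\mathbf P(\mathbf c,\hat{\mathbf s})$. The left side of (5) is at most

$$(\sqrt{\mathbf P_{ii}}+1/m)^2\le\mathbf P_{ii}+3/m.$$

We apply Lemma 2 to the set (6), with $Qh$ groups, $d_j=rp$ and $f_j=f$. This yields

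$$
\rho(\mathbf v)\le\frac52\left(\frac DN+Qh\sqrt{\frac{rpf}{mN}}\right)+\frac{\log|\mathcal S|+3}m,
$$

which is the claim because $D=Qhrp$.

**Proof of Part 2.** Fix $\mathbf s'\in\mathcal S$. The linear map $\mathbf c\mapsto\mathbf R(\mathbf c,\mathbf s')\mathbf x(\mathbf v)$ is described by $Df$ coefficients, each of size at most $\kappa$. Let $Y_{\mathbf s'}(\mathbf v)$ be their list, rounded to multiples of $\eta$. It takes at most $e^B$ values, where $B=O(DfQ\log\kappa)$.

Given $Y_{\mathbf s'}(\mathbf v)$ and $\mathbf q$, run (2) with the rounded linear map in place of the true one, ignoring the gates produced by $\Theta_\lambda$. Call the resulting vectors $\hat{\mathbf u}^\lambda$. When $\mathbf s'=\hat{\mathbf s}$, the same Lipschitz bounds give

$$\|\hat{\mathbf u}^\lambda-\mathbf u^\lambda\|\le\kappa^{O(1)}\big(\|\hat{\mathbf u}^{\lambda-1}-\mathbf u^{\lambda-1}\|+\eta\big).$$

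Since $\hat{\mathbf u}^0=\mathbf u^0$, the final error is at most $\kappa^{O(Q)}\eta\le1/m$.

Define $X_{\mathbf s'}=\sum_tv_{q_t,a_t}\operatorname{clip}(\hat u^Q_{t,a_t})$. The set $I$ determines $\mathbf q$ and all $a_t$, so Lemma 3 applies to each $X_{\mathbf s'}$. Put $\psi=B/N+\log|\mathcal S|/m$. For $0<\gamma\le1$,

$$
\mathbb E\big[v_{q_t,a}\operatorname{clip}(G_{t,a})\big]
\le\frac{1+\mathbb E\max_{\mathbf s'}X_{\mathbf s'}}m
\le\frac1m+\frac1{\gamma m}\log\sum_{\mathbf s'}\mathbb Ee^{\gamma X_{\mathbf s'}}
\le\frac1m+\frac\psi\gamma+2\gamma.
$$

If $\psi\le1$, take $\gamma=\sqrt\psi$. Since $\psi\ge1/m$, the right side is at most $4\sqrt\psi$. If $\psi>1$, this bound is trivial. Substituting the estimates for $B$ and $\log|\mathcal S|$ proves the claim. ∎

## C Proofs of the matching constructions

View the state of a block as a $p\times n$ table whose rows are its channels. A *placement* assigns coordinates of $\mathbf v$ to entries of the tables, with at most one coordinate per entry. Within a block, coordinates from the same token must lie in the same column.

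The Mamba-2 recurrence realizes every placement. Fix a constant decay $a_0\in(0,1]$. At position $k$, let ${}^j\mathbf B_k$ be $a_0^{-(L+1-k)}$ times the unit vector of the assigned column. Feed each channel its assigned coordinate of $\mathbf v_k$, or zero if it has none. The query writes nothing. At the query, the tables then hold the placed values and are zero elsewhere.

The residual stream carries the embedding and all earlier read-outs, so the $Qh$ blocks work independently. The final map selects the desired read-outs, using zero-one coefficients from the embedding of $\mathbf q$.

### C.1 Proof of Theorem 2

A *tile* consists of $p'$ rows and $n'\le\ell$ columns of one block, and belongs to one segment. Tiles in the same block have disjoint rows, disjoint columns and distinct segments. A value at position $k$ may be placed only in column $k\bmod n'$ of a tile of its segment.

At the query, ${}^j\mathbf C$ has a one in column $q_t\bmod n'$ of each tile in block $j$, where $t$ is the segment of that tile. It is zero elsewhere. Each row vanishes outside its tile, so it returns exactly its entry in the selected column. The model can therefore output every requested coordinate that was placed, and zero for the others. If a fraction $\rho$ of all coordinates is placed, its score is $\rho$, with $\Lambda=1$ and $\epsilon^2=1-\rho$.

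**Proof of Part 1.** Since $r=1$, there are $W$ blocks, $D=Wp$ and $S=Wpn$. Put $\sigma=\sqrt{WS/(mN)}$.

If $D/N\ge\sigma$, place distinct coordinates in the first columns of the tables and always read those columns. This gives $\rho=\min\{1,D/N\}\ge\rho_*/2$.

Now assume that $D/N<\sigma$. Put $T_0=\sqrt{mpn/N}$. Then $T_0<n$ and $\sigma=WT_0/m=S/(T_0N)$. Give each block $T$ tiles, where

$$
T=\min\big\{\max\{1,\lfloor T_0\rfloor\},\,p,\,m\big\},\qquad
p'=\lfloor p/T\rfloor,\qquad n'=\min\{\ell,\lfloor n/T\rfloor\}.
$$

Assign the $WT$ tiles to the segments cyclically. Since $T\le m$, tiles in one block receive distinct segments.

Each residue class modulo $n'$ accounts for at least $\lfloor\ell/n'\rfloor\nu$ coordinates of a segment. A segment with $z$ tiles can therefore place at least $\min\{zp'n',\ell\nu/2\}$ distinct coordinates. If $WT\le m$, then $WT$ segments have one tile each. Otherwise, every segment has at least $WT/(2m)$ tiles. In both cases,

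$$
\rho\ge\frac12\min\left\{1,\frac{WT}m,\frac{WTp'n'}N\right\}
\ge\frac18\min\left\{1,\frac{WT}m,\frac D{m\nu},\frac S{TN}\right\}.
$$

The choice of $T$ gives $WT/m\ge\min\{\sigma/2,D/m,1\}$ and $S/(TN)\ge\min\{S/N,\sigma\}$. Since $D/N+\sigma\le2\sigma$, we obtain $\rho\ge\rho_*/32$.

**Proof of Part 2.** Use $T=m/W$ tiles per block, with $p'=\nu$ and $n'=\ell$, and give one tile to each segment. All coordinates are placed. With $p=T\nu$ and $n=T\ell$, we have $D=m\nu$ and $S=WT^2\ell\nu=mN/W$. ∎

### C.2 Proof of Theorem 3

Let $\mathcal P\subseteq\{1,\dots,r\}$ be a progression-free set of size $\alpha=\alpha(r)$. Consider an array of $2r\times3r$ cells, each with $\nu$ rows and $\ell$ columns. A cell holds one segment, with one token per column. For each $\mu\in\{1,\dots,r\}$ and $\delta\in\mathcal P$, place a different segment in the cell

$$(\mu+\delta,\ \mu+2\delta).$$

These $r\alpha$ cells are distinct. All other cells are zero.

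For every $\delta\in\mathcal P$, the $\mu$th read vector has a one in column group $\mu+2\delta$, at the position requested from the segment in cell $(\mu+\delta,\mu+2\delta)$. It is zero elsewhere.

The $\mu$th read-out of row group $\mu+\delta$ is a sum of contributions from the cells $(\mu+\delta,\mu+2\delta')$, with $\delta'\in\mathcal P$. If such a cell is occupied, the difference of its two indices belongs to $\mathcal P$. That is, $\delta''=2\delta'-\delta\in\mathcal P$. Then $\delta+\delta''=2\delta'$, which forces $\delta'=\delta$. Only the intended cell contributes, so the $r$ read vectors recover all $r\alpha$ requested values.

Give each block $z=\lceil m/(Qhr\alpha)\rceil$ copies of the array, on disjoint rows and columns, and concatenate their read vectors. This accommodates all segments, with any unused cells left at zero. Since $m\ge Qhr^2$, we have $z\le2m/(Qhr\alpha)$. With $p=2rz\nu$ and $n=3rz\ell$,

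$$
D=2Qhr^2z\nu\le4\,\frac r\alpha\,m\nu,\qquad
S=6Qhr^2z^2\ell\nu\le24\,\frac{r^2}{\alpha^2}\,\frac{mN}W.
$$

∎

### C.3 Proof of Theorem 5

In block $j$ of the $\mathrm{B_2S_6}$ unit [1], the input is ${}^j\mathbf u_k\in\mathbb R^p$, and

$$
\Delta_k^{(i)}=\operatorname{softplus}\big({}^j\mathbf w^\top\,{}^j\mathbf u_k+b^{(i)}\big),\qquad
{}^j\mathbf C_k={}^j\mathbf u_k^\top\,{}^j\mathbf C,
$$

$$
\boldsymbol\beta_k^{(i)}=\mathbf A^{-1}\big(e^{\Delta_k^{(i)}\mathbf A}-\mathbf I\big)\big({}^j\mathbf B_{\rm weight}\,{}^j\mathbf u_k+{}^j\mathbf B_{\rm bias}^{(i)}\big)\,{}^ju_k^{(i)}.
$$

The S6 unit is the case of one block and $\mathbf B_{\rm bias}^{(i)}=0$.

**Proof of Part 1.** Use one block with $m$ tiles, where $n'=\lceil\sqrt{\ell\nu}\rceil\le\ell$ and $p'=\lceil\ell/n'\rceil\nu$. All coordinates can be placed, and $p',n'\le2\sqrt{\ell\nu}$.

Add $n=mn'$ address channels, and let $\mathbf B_{\rm weight}$ and $\mathbf C$ select them. Take $\mathbf w=0$, $\Delta=1$ and $\mathbf A=-\mathbf I/L$. The tile channels then follow the Mamba-2 recurrence with $a_0=e^{-1/L}$, up to a fixed nonzero factor in the write. On context tokens, the embedding puts the required write vector, divided by that factor, in the address channels. On the query, it puts the required read vector there and zeros in the tile channels. The model is exact, and $D=m(p'+n')\le4\sqrt{mN}$.

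**Proof of Part 2.** Let $\delta_j=q_j-(j-1)\ell\in\{1,\dots,\ell\}$. The input of block $j$ is as follows.

- The first $\nu$ channels hold $\mathbf v_k$ when $k$ lies in segment $j$, and zero otherwise.
- Channel $\nu+1$ holds the constant one.
- Channel $\nu+2$ holds $\operatorname{softplus}^{-1}(1)$ on the context and $\operatorname{softplus}^{-1}(\delta_j)$ on the query.

Take ${}^j\mathbf w=\mathbf e_{\nu+2}$, $b^{(i)}=0$ and ${}^j\mathbf B_{\rm weight}=0$. Then $\Delta=1$ on the context and $\Delta=\delta_j$ on the query. Set

$$
\mathbf A=\operatorname{diag}\Big(-\frac1L+\frac{2\pi\mathrm i\,t}\ell\Big)_{t=0}^{\ell-1},\qquad
{}^j\mathbf B_{\rm bias}^{(i)}=(e^{\mathbf A}-\mathbf I)^{-1}\mathbf A\mathbf 1,\qquad
{}^j\mathbf C=\gamma_j\,\mathbf e_{\nu+1}\mathbf 1^\top,
$$

where $\gamma_j=e^{1-(j-1)\ell/L}/\ell$. Channel $a\le\nu$ writes $v_{k,a}\mathbf 1$ during segment $j$ and nothing at other times. Its read-out at the query is

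$$
\gamma_j\sum_{k\text{ in segment }j}v_{k,a}\,e^{-(\delta_j+L-k)/L}\sum_{t=0}^{\ell-1}e^{2\pi\mathrm i\,t(\delta_j+L-k)/\ell}.
$$

Since $\delta_j+L-k\equiv q_j-k\pmod\ell$, the inner sum is $\ell$ for $k=q_j$ and zero for every other $k$ in the segment. At $k=q_j$, we have $\delta_j+L-k=L-(j-1)\ell$. The read-out therefore equals $v_{q_j,a}$.

Finally, $D=m(\nu+2)\le3m\nu$ and $S=2m(\nu+2)\ell\le6N$. The diagonal entries of $e^{\mathbf A}-\mathbf I$ have modulus at least $1-e^{-1/L}\ge1/(2L)$, so all weights and activations are polynomially bounded in $N$. ∎
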